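# A Short Proof of the Margin Bound for LVQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crammer, Gilad-Bachrach, Navot and Tishby bounded the generalization error of nearest prototype classifiers in terms of their hypothesis margin. We give a short, elementary proof of a sharper bound. One extremal choice of a subset of the sample yields both the dimension dependent and the dimension free parts of their theorem, with no use of shattering. We recover their inequality, constants included, for two classes, and for any number of classes with at least two prototypes each. With one prototype per class and very many classes the published inequality is false. We give a counterexample, and our bound supplies a valid replacement.

## 1 Introduction

Kohonen's *Learning Vector Quantization* (LVQ) [2] labels an instance by the nearest of a few learned prototypes. The main theorem of Crammer et al. [1] explains why such a rule generalizes. For data of radius $R$ in $\mathbb{R}^n$ and margin $\theta$, its capacity is governed by the smaller of $n+1$ and $R^2/\theta^2$. The guarantee holds for all prototype sets at once, however far they lie from the data.

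The proof in [1] is written for two classes. It splits the classifier into perceptrons and quotes a shattering bound for each. It then counts three-valued labelings in the manner of Sauer's lemma, and turns the count into a fat-shattering dimension. The theorem of Alon et al. [3] turns that dimension into a covering number, and a double sample argument finishes the proof. The counting step is only indicated, and Sauer's lemma is now known to fail for general three-valued classes [4].

Later analyses prove different statements or use heavier tools. Hammer et al. [5] apply Rademacher and Gaussian complexities to bounded prototypes and a margin built from squared distances. Counting sign patterns [6, 7] gives only dimension dependent bounds. General results on fat-shattering [8, 9] sharpen individual steps, by way of covering numbers or chaining.

The closest ideas concern a single linear classifier. Zhang [10] derived covering numbers from online mistake bounds, and Graepel et al. [11] used the perceptron as a compression scheme. Hanneke and Kontorovich [12] analyze the SVM solution through shortest separators of subsets of a pooled sample. One could assemble a proof for LVQ from Zhang's covers for the term $R^2/\theta^2$ and a separate count of halfspaces for the term $n+1$. We replace both by one argument: choose the subset that maximizes the squared norm of its shortest separator minus its size.

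The two size bounds that this choice yields are known separately. One is the classical bound on the number of essential support vectors. The other is a margin coreset bound as in Har-Peled et al. [13]. We take the decomposition into pairs of prototypes from [1], the double sample from [14], and the exponential moment computation from the finite class lemma of [15]. Our contribution is the single extremal argument and the direct route from it to the theorem. The only results quoted are Helly's theorem and, in the degenerate case $\theta>4R$, McDiarmid's inequality.

**Summary of the Results** Section 2 fixes the model. Section 3 defines the margin and states two lemmas. Section 4 states the bound of [1], our sharper bound and the counterexample. The lemmas are proved in appendix A, and the remaining results in appendix B.

## 2 Problem Setting

Let $\mathcal{Y}$ be a set of $L\ge2$ labels. A classifier is a list $\mu=(\mu_1,\dots,\mu_{kL})$ of *prototypes* in $\mathbb{R}^n$. Prototype $i$ has a fixed label $c_i$, and each label is used $k$ times. The prediction $\mu(x)$ is the label of a prototype nearest to $x$, with ties broken arbitrarily. For a distribution $\mathcal{D}$ on $\mathbb{R}^n\times\mathcal{Y}$ we write
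$$e_{\mathcal D}(\mu)=\Pr_{(x,y)\sim\mathcal D}[\mu(x)\ne y].$$

An ordered pair $(i,j)$ with $c_i\neq c_j$ is a *rival pair*. There are
$$P=k^2L(L-1)$$
rival pairs. Norms are Euclidean and logarithms are natural.

## 3 Margins

For a rival pair put $g_{ij}(x)=\frac12(\|x-\mu_j\|-\|x-\mu_i\|)$. This function is 1-Lipschitz, and $\{g_{ij}\le0\}$ is a closed halfspace unless $\mu_i=\mu_j$. The signed *hypothesis margin* of an example is
$$\mathrm{margin}_\mu(x,y)=\max_{i:\,c_i=y}\ \min_{j:\,c_j\ne y}\ g_{ij}(x). \tag{1}$$

This is the margin of [1]: a positive value $\gamma$ is the distance the prototypes may move before the label of $x$ changes. Indeed, moves shorter than $\gamma$ keep the label, by the triangle inequality. The label changes if the nearest wrong prototype moves $\gamma$ towards $x$ and the correct ones move slightly more than $\gamma$ away.

Fix $R\ge0$ and $\theta>0$. Call $(x,y)$ *safe* for $\mu$ if $\|x\|\le R$ and its margin is at least $\theta$. Call it *bad* if its margin is at most $0$. Every misclassified example is bad.

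We shall show that few sets are needed to tell safe examples from bad ones. For a finite set $T$ of vectors, let $w_T$ be the shortest vector $w$ with $w\cdot z\ge1$ for all $z\in T$, provided these constraints are feasible. It is the unique point nearest the origin in a closed convex set. In particular $w_\emptyset=0$.

**Lemma 1** *Let $Z$ be a finite subset of the unit ball of $\mathbb{R}^r$, and suppose that $v\cdot z\ge1$ for all $z\in Z$. Then some $T\subseteq Z$ with $|T|\le\min(r,\|v\|^2)$ satisfies $w_T\cdot z>0$ for all $z\in Z$.*

Applying lemma 1 once for each rival pair gives the next statement.

**Lemma 2** *Suppose that $\theta\le4R$, and put $t=\min(n+1,\,16R^2/\theta^2)$. For every set $W$ of at most $2m$ examples there is a family $\mathcal C$ of at most $(6m)^{Pt}$ subsets of $W$ with the following property. For every $\mu$, some $C\in\mathcal C$ contains all the safe examples of $W$ and none of the bad ones.*

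## 4 Margin Based Generalization Bound

Both theorems below use the following notation.

- $S$ is a sample of $m\ge1$ independent examples from an arbitrary distribution $\mathcal D$.
- $\alpha_S^\theta(\mu)$ is the fraction of $S$ that is not safe for $\mu$.
- $\delta\in(0,1)$ is the confidence parameter.

In [1] all training instances have norm at most $R$. In that case $\alpha_S^\theta(\mu)$ is exactly the quantity used there, the fraction of $S$ with margin below $\theta$.

**Theorem 1** *Suppose that $0<\theta<1/2$ and that*
$$k\ge2\qquad\text{or}\qquad L(L-1)\le8\log\frac{32m}{\theta^2}. \tag{2}$$
*With probability at least $1-\delta$, every $\mu$ satisfies*
$$e_{\mathcal D}(\mu)\le\alpha_S^\theta(\mu)+\sqrt{\frac8m\left(d\log^2\frac{32m}{\theta^2}+\log\frac4\delta\right)}, \tag{3}$$
*where*
$$d=\min\left(n+1,\frac{64R^2}{\theta^2}\right)2k^{L}\log(ek^2).$$

This is theorem 1 of [1] with condition (2) added. The condition always holds when $L\le6$, since $8\log128>30$. We derive the theorem from a bound that is valid for all $k$ and $L$.

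**Theorem 2** *Suppose that $0<\theta\le4R$. With probability at least $1-\delta$, every $\mu$ satisfies*
$$e_{\mathcal D}(\mu)\le\alpha_S^\theta(\mu)+\sqrt{\frac2m\left(k^2L(L-1)\min\left(n+1,\frac{16R^2}{\theta^2}\right)\log(6m)+\log\frac1\delta\right)}. \tag{4}$$

Compared with (3), this bound has one logarithm of $m$ instead of two, and no logarithm of $k$. Its capacity term is also quadratic in the number of classes, where that of (3) is exponential for $k\ge2$.

Condition (2) cannot simply be dropped. When $k=1$ the quantity $d$ does not depend on the number of classes, and (3) fails once that number is a large multiple of $\log^2m$.

**Proposition 1** *Let $k=n=1$, $\theta=1/4$ and $\delta=1/m$. Let $L$ be even with $1600\log^2(512m)\le L\le2m$, and let $R=L/2$. There is a distribution supported on $|x|\le R$ for which the conclusion of theorem 1 is false.*

For example, one may take $L=m=10^6$.

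## 5 Conclusions and Further Research

The margin bound for LVQ follows from one fact: on a finite sample, each comparison between two prototypes can be reproduced, up to the margin, from a few sample points. The same points account for both the dimension and the margin terms.

Two questions remain. For $k=1$ and $L$ between the ranges of (2) and proposition 1, we prove (4) but do not decide (3). Also, the dimension dependent capacity is known to be nearly linear in the number of prototypes [7], whereas (4) is quadratic. It would be interesting to obtain a nearly linear bound for both terms by an equally short argument.

## References

[1] K. Crammer, R. Gilad-Bachrach, A. Navot, and N. Tishby. Margin analysis of the LVQ algorithm. *Advances in Neural Information Processing Systems*, 15, 2002.

[2] T. Kohonen. *Self-Organizing Maps*. Springer, 1995.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

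[4] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[5] B. Hammer, M. Strickert, and T. Villmann. On the generalization ability of GRLVQ networks. *Neural Processing Letters*, 21(2):109–120, 2005.

[6] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[7] M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

[8] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[9] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[10] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

[11] T. Graepel, R. Herbrich, and R. C. Williamson. From margin to sparsity. *Advances in Neural Information Processing Systems*, 13, 2000.

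[12] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[13] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. In *IJCAI*, 2007.

[14] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

[15] P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9(2):245–303, 2000.

[16] E. Helly. Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der DMV*, 32:175–176, 1923.

[17] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

## A Lemmas on Margins

We use Helly's theorem [16]: if finitely many convex sets in $\mathbb{R}^r$ have no common point, then some $r+1$ or fewer of them have no common point.

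**Proof of lemma 1:** Among the sets $T\subseteq Z$ that maximize
$$\|w_T\|^2-|T|,$$
choose a largest one. We compare it with three competitors.

*The empty set.* It has value $0$, so $|T|\le\|w_T\|^2\le\|v\|^2$.

*A subset.* The halfspaces $\{w:w\cdot z\ge1\}$, $z\in T$, and the open ball $\{w:\|w\|<\|w_T\|\}$ have no common point. By Helly's theorem, at most $r+1$ of these sets already have none. The ball is one of them, since all the halfspaces contain $v$. Hence $\|w_{T'}\|\ge\|w_T\|$ for some $T'\subseteq T$ with $|T'|\le r$. Maximality forces $T'=T$, so $|T|\le r$.

*One more point.* Let $z\in Z\setminus T$ and $w'=w_{T\cup\{z\}}$. The vector $w_T$ is the point nearest the origin in a convex set containing $w'$, so $w_T\cdot(w'-w_T)\ge0$. Together with the choice of $T$, this gives
$$\|w'-w_T\|^2\le\|w'\|^2-\|w_T\|^2<1.$$
Therefore $w_T\cdot z>w'\cdot z-1\ge0$. For $z\in T$ we have $w_T\cdot z\ge1$ by definition. □

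**Proof of lemma 2:** Let $X$ be the set of instances in $W$ of norm at most $R$. For $x\in X$ put $\hat x=(x/R,1)/\sqrt2$, a point of the unit ball of $\mathbb{R}^{n+1}$. Let $\mathcal H$ consist of $\emptyset$, $X$, and the sets
$$\{x\in X:w_T\cdot\hat x>0\},$$
where $T\subseteq\{\pm\hat x:x\in X\}$, $1\le|T|\le t$, and $w_T$ exists. Since $t\ge1$, we have $|\mathcal H|\le2+(4m)^t\le(6m)^t$.

For each way of assigning a set $H_{ij}\in\mathcal H$ to every rival pair, put into $\mathcal C$ the set
$$C=\Big\{(x,y)\in W:\ x\in\bigcup_{i:\,c_i=y}\ \bigcap_{j:\,c_j\ne y}H_{ij}\Big\}.$$
Then $|\mathcal C|\le(6m)^{Pt}$.

Now fix $\mu$. By (1), it suffices to find for each rival pair a set $H_{ij}\in\mathcal H$ that contains $A$ and is disjoint from $B$, where
$$A=\{x\in X:g_{ij}(x)\ge\theta\},\qquad B=\{x\in X:g_{ij}(x)\le0\}.$$
If $A$ is empty take $\emptyset$, and if $B$ is empty take $X$.

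Otherwise $\{g_{ij}\le0\}$ is a halfspace. Its distance from $A$ is at least $\theta$, because $g_{ij}$ is 1-Lipschitz. Shifting its boundary by $\theta/2$ gives a function $f(x)=u\cdot x+b$, with $\|u\|=1$, such that $f\ge\theta/2$ on $A$ and $f\le-\theta/2$ on $B$. As $f$ changes sign in the ball of radius $R$, we have $|b|\le R$.

The vector $v=\frac{2\sqrt2}{\theta}(Ru,b)$ thus satisfies $v\cdot\hat x=2f(x)/\theta$ and $\|v\|^2\le16R^2/\theta^2$. Apply lemma 1 to
$$Z=\{\hat x:x\in A\}\cup\{-\hat x:x\in B\}.$$
It gives a set $T$ with $|T|\le t$ for which $w_T\cdot\hat x$ is positive on $A$ and negative on $B$. This $T$ defines the required $H_{ij}$. □

## B Analysis of the Generalization Error

**Proof of theorem 2:** Let $\epsilon$ be the square root in (4) and let $K=(6m)^{Pt}$, so that $Ke^{-m\epsilon^2/2}=\delta$. Write $S=(s_l)_{l=1}^m$, and let $S'=(s'_l)_{l=1}^m$ be an independent copy. Define
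$$F(S,S')=\max_\mu\Big(\#\{l:s_l\text{ is safe for }\mu\}-\#\{l:s'_l\text{ is not bad for }\mu\}\Big).$$
This function is semialgebraic in the instances, hence measurable. Put $\bar F(S)=E_{S'}F(S,S')$. Since misclassified examples are bad, every $\mu$ satisfies
$$m\big(e_{\mathcal D}(\mu)-\alpha_S^\theta(\mu)\big)\le\bar F(S).$$

Draw independent uniform signs $\sigma_l$, and exchange $s_l$ with $s'_l$ whenever $\sigma_l=-1$. This changes neither the distribution of $(S,S')$ nor the set $W$ of examples that occur in them. Let $F_\sigma$ be the value of $F$ after the exchange.

For fixed $S$ and $S'$, the family $\mathcal C$ of lemma 2 gives
$$F_\sigma\le\max_{C\in\mathcal C}\sum_l\sigma_la_{C,l},\qquad a_{C,l}=\mathbf 1_C(s_l)-\mathbf 1_C(s'_l)\in\{-1,0,1\}.$$
Since $\cosh\epsilon\le e^{\epsilon^2/2}$,
$$E_\sigma e^{\epsilon F_\sigma}\le\sum_{C\in\mathcal C}\prod_l\cosh(\epsilon a_{C,l})\le Ke^{m\epsilon^2/2}.$$
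Averaging over $S$ and $S'$ gives the same bound on $Ee^{\epsilon F}$. By the inequalities of Markov and Jensen,
$$\Pr[\bar F>m\epsilon]\le e^{-m\epsilon^2}Ee^{\epsilon\bar F}\le e^{-m\epsilon^2}Ee^{\epsilon F}\le Ke^{-m\epsilon^2/2}=\delta.\qquad\square$$

**Proof of theorem 1:** Suppose first that $\theta\le4R$, and put $\Lambda=\log(32m/\theta^2)>\log(6m)$. We have $P\le8k^L\Lambda$. For $k=1$ this is (2), and for $k\ge2$ it follows from $L(L-1)\le2^L\le4k^{L-2}$. Since $d\ge2tk^L$,
$$2Pt\log(6m)\le16tk^L\Lambda^2\le8d\Lambda^2.$$
So (4) implies (3).

There remains the degenerate case $\theta>4R$. Let $p_y$ and $\hat p_y$ be the probability and the sample frequency of the set $\{x:\|x\|\le R\}\times\{y\}$. Put $G=\max_y|\hat p_y-p_y|$.

If no example is safe for $\mu$, then $\alpha_S^\theta(\mu)=1$. If some $(x,y)$ is safe, then $\mu$ labels the whole ball by $y$, because the margin is 1-Lipschitz in $x$. Then $e_{\mathcal D}(\mu)\le1-p_y$ and $\alpha_S^\theta(\mu)\ge1-\hat p_y$. In both cases $e_{\mathcal D}(\mu)-\alpha_S^\theta(\mu)\le G$.

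We have $EG^2\le\sum_y\mathrm{Var}\,\hat p_y\le1/m$. McDiarmid's inequality [17] applies to any function of $m$ independent arguments that changes by at most $1/m$ when one argument changes. It says that such a function exceeds its mean by more than $\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$. Hence, with probability at least $1-\delta$,
$$G\le\frac1{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}\le\sqrt{\frac8m\log\frac4\delta}.\qquad\square$$

The last argument shows why a condition such as (2) is needed. It is not used in the proofs above.

**Proof of proposition 1:** Put $q=L/2$. Give each location $a\in\{1,\dots,q\}\subset\mathbb{R}$ two labels of its own, and let $\mathcal D$ be uniform on the resulting $L$ examples. Let $\xi_a$ be the difference between the sample counts of the two labels at $a$.

Place at $a$ the prototype of the more frequent label, breaking ties arbitrarily, and place the remaining prototypes at $0$. Examples with a chosen label have margin at least $1/2$, and all other examples are misclassified. Thus $e_{\mathcal D}(\mu)=1/2$ and
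$$e_{\mathcal D}(\mu)-\alpha_S^\theta(\mu)=\frac1{2m}\sum_a|\xi_a|.$$

Each $\xi_a$ is a sum of $m$ independent symmetric variables in $\{-1,0,1\}$ of variance $1/q$. As $q\le m$, we have $E\xi_a^2=m/q$ and $E\xi_a^4\le m/q+3(m/q)^2\le4(m/q)^2$. Hölder's inequality gives
$$E|\xi_a|\ge\frac{(E\xi_a^2)^{3/2}}{(E\xi_a^4)^{1/2}}\ge\frac12\sqrt{\frac mq}.$$
With $\Lambda=\log(512m)$ we have $q\ge800\Lambda^2$. The expected gap is therefore at least $\frac14\sqrt{q/m}>7\Lambda/\sqrt m$.

On the other hand $d=4$, so the square root in (3) is at most $6\Lambda/\sqrt m$. If (3) held for all $\mu$ with probability at least $1-1/m$, the expected gap would be at most $6\Lambda/\sqrt m+1/m<7\Lambda/\sqrt m$. This is a contradiction. □
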